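# LEAST FORECAST HORIZONS FOR NONHOMOGENEOUS MARKOV DECISION PROCESSES WHOSE VALUES ARE BRACKETED BY A SCALAR RECURSION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study discounted Markov decision processes with finitely many states and actions whose data vary over time within a known class. A problem is *well-posed* if finitely many periods of data determine an optimal first period policy, which need not be unique. Cheevaprawatdomrong, Schochetman, Smith and Garcia showed how to solve every well-posed problem in a supermodular, stochastically monotone, concave class that has two extremal forecasts. We reach this conclusion, with termination at the least forecast horizon, under a weaker hypothesis. It asks that the attainable value vectors be bracketed, in a preorder that the class respects, by attainable outputs of a contracting semialgebraic recursion in one real variable. Their classes satisfy it. So do several families with no monotonicity at all, including all bounded semialgebraic classes with two states and all finite classes whose transition matrices have rank at most two. One variable cannot be replaced by two. We give a three-state class, satisfying all of their assumptions except the extremal forecasts, in which no real-number algorithm solves every well-posed problem. A twelve-state class of the same kind defeats every Turing machine on rational data.

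*Mathematics Subject Classification.* Primary 90C40; Secondary 90C39, 03D35.

*Key words and phrases.* Nonhomogeneous Markov decision process, forecast horizon, well-posed problem, semialgebraic set.

## 1. Introduction and Preliminaries

A planner who faces an infinite horizon Markov decision process (MDP) with time-varying data must act after consulting finitely many periods. A horizon $N$ is a *forecast horizon* if some first period policy is optimal for every admissible continuation of the first $N$ periods of data. The problem is *well-posed* if it has a forecast horizon. When rewards are bounded and the optimal first policy is unique, error bounds for value iteration eventually detect such a horizon. They need not do so when there is a tie, because an equality cannot be certified by approximation.

Cheevaprawatdomrong, Schochetman, Smith and Garcia (2007), hereafter CSSG, overcame this difficulty by means of order. They assume a lattice structure, increasing differences, stochastically increasing transitions that depend only on the action, concavity, and the existence of two extremal forecasts. Their main result (Theorems 6.6 and 6.7) is that an algorithm comparing the two extremal continuations then solves every well-posed problem.

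In this paper we ask how much of that structure is needed. We replace the two extremal value vectors by a *test set* generated by a contracting semialgebraic recursion in one real variable. A test set may be a Cantor set, and the maps of the recursion need not be monotone. We show that if the test set is attainable and brackets all attainable values, in a preorder that the class respects, then every well-posed problem can be solved at its least forecast horizon (Theorem 5.1). This contains the theorem of CSSG. It also applies, with no order assumption, to the following classes of bounded, semialgebraically described data (Corollary 7.2):

- all classes with two states;
- two-action classes in which transitions depend only on the action and vary independently of the rewards;
- finite classes whose transition matrices have rank at most two;
- classes whose transition matrices vary, independently of the rewards, over a set closed under mixing of rows.

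The last three allow any number of states. We also show that the theorem fails for recursions in two variables, even for a monotone class with three states (Theorem 6.1). Thus a well-posed problem class need not be solvable, and the extremal forecasts of CSSG cannot simply be omitted. Our concern is finite termination, and we give no bound on running time.

Stopping rules for nonhomogeneous MDPs were developed by Bes and Lasserre (1986), Hopp (1989), Bean, Hopp and Duenyas (1992), and Neustroev, de Weerdt and Verzijlbergh (2019). These use an error bound or a convex set of terminal values, and their termination guarantees rest on uniqueness. Monotonicity was used by Smith and Zhang (1998) and Garcia and Smith (2000) before CSSG. For deterministic problems, Federgruen and Tzur (1995) detect minimal forecast horizons when the future enters through a single indicator, and Lortz, Dolinskaya, Ghate and Smith (2015) solve every solvable problem under their own structural assumptions. For stochastic problems with ties, CSSG is the strongest result we know.

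Several ideas come from other fields. Attractors of families of contractions are due to Hutchinson (1981) and Mauldin and Williams (1988). Li, Adjé, Garoche and Açıkmeşe (2022) describe the attainable values of an MDP in this way. Hunter and Raskin (2014) decide interval objectives for discounted sums by observing that a target interval eventually becomes large relative to the remaining uncertainty. Theorem 3.1 uses the same expansion for maps that may fold and may come in continuous families. Theorem 6.2 follows Madani, Hanks and Condon (2003) in deriving undecidability from probabilistic automata.

Section 2 states the model and the assumptions and relates them to those of CSSG. Section 3 treats scalar recursions. Section 4 characterizes the policies that are optimal for all continuations, and section 5 gives the algorithm and the main theorem. Section 6 contains the impossibility results and section 7 the applications.

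### A Well-Posed Problem which Convex Tests Do Not Solve

Take states $0,1$, actions $0,1$, and discount factor $3/4$. Let $\rho(i,k)$ be the reward and $t(i,k)$ the probability of moving to state 1. Let $x$ be next period's value in state 1 minus its value in state 0. Four period data are admissible.

- In $f_+$ and $f_-$, we have $t\equiv0$, $\rho(0,k)=0$ and $\rho(1,k)=\pm2$. The current value difference is $\pm2$.
- In $f_0$, we have $\rho\equiv0$ and $t(i,k)=k$. The current difference is $0$. Action 1 is optimal exactly when $x\ge0$, and action 0 exactly when $x\le0$.
- In $f_1$, the pairs $(\rho,t)$ at $(i,k)=(0,0),(0,1),(1,0),(1,1)$ are $(0,\frac13)$, $(-\frac12,1)$, $(-\frac12,0)$, $(0,\frac23)$. The current difference is
$$\sigma(x)=\max\{-\tfrac12,\tfrac x2\}-\max\{\tfrac x4,\tfrac{3x}4-\tfrac12\}.$$

Since $\sigma(0)=\sigma(\pm2)=0$, the attainable differences are $-2,0,2$. Hence $2$ is a forecast horizon for $(f_0,f_1,f_1,\dots)$. However, $\sigma(x)=x/4$ on $[-1,1]$. Any convex set containing the attainable terminal values contains vectors with differences $\pm1$. At horizon $N$ these give the differences $\pm4^{1-N}$ in period 2, and so they call for opposite first actions. A rule that requires one policy to be optimal throughout such a set never stops. The conditions of CSSG also fail here, while Corollary 7.2 applies.

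## 2. Problem Formulation and Assumptions

Let $S$ be a finite state set, and let $D_i$ be the finite non-empty action set of state $i$. Put $D=\prod_iD_i$ and $L=\{(i,k):k\in D_i\}$, and fix $0<\alpha<1$. A *period datum* $f=(p,\rho)$ consists of an $L\times S$ stochastic matrix $p$, with rows $p(i,k)$, and a reward vector $\rho\in\mathbb R^L$. For $v\in\mathbb R^S$, define
$$Q_f(i,k;v)=\rho(i,k)+\alpha\,p(i,k)\cdot v,\qquad (T_fv)(i)=\max_{k\in D_i}Q_f(i,k;v).$$
The map $T_f$ is $\alpha$-Lipschitz in the supremum norm, and $T_f(v+c\mathbf 1)=T_fv+\alpha c\mathbf 1$.

A *class* is a non-empty set $F$ of period data. A *forecast* is a sequence $\theta=(\theta_n)_{n\ge1}$ in $F$ whose rewards satisfy $\sum_n\alpha^{n-1}\|\rho_n\|<\infty$. Let $\Phi$ be the set of forecasts, and write $\theta^{(n)}=(\theta_n,\theta_{n+1},\dots)$. The optimal value vector satisfies $v(\theta)=T_{\theta_1}v(\theta^{(2)})$ and $\|v(\theta)\|\le\sum_n\alpha^{n-1}\|\rho_n\|$. The set of optimal first period policies is
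$$\Omega(\theta)=\{d\in D:\ Q_{\theta_1}(i,d_i;v(\theta^{(2)}))=v(\theta)(i)\ \text{ for all } i\}.$$
The set of *attainable* vectors is $V=\{v(\theta):\theta\in\Phi\}$.

**Definition (forecast horizon).** For $\phi\in\Phi$ and $N\ge1$, let $\Omega^N(\phi)$ be the intersection of the sets $\Omega(\theta)$ over all $\theta\in\Phi$ that agree with $\phi$ in periods $1,\dots,N$. We call $N$ a *forecast horizon* if $\Omega^N(\phi)\ne\emptyset$, and $\phi$ *well-posed* if such an $N$ exists.

**2.1 Lemma.** *(i) $V=\bigcup_{f\in F}T_fV$.*

*(ii) If $B\subseteq\mathbb R^S$ is non-empty and closed, and $T_fB\subseteq B$ for all $f\in F$, then $V\subseteq B$.*

*(iii) If $F$ is bounded and $\Omega(\phi)$ is a singleton, then $\phi$ is well-posed.*

**Proof.** Part (i) is the optimality equation. For (ii), take $w\in B$. Then
$$\|v(\theta)-T_{\theta_1}\cdots T_{\theta_n}w\|\le\alpha^n\|w\|+\sum_{m>n}\alpha^{m-1}\|\rho_m\|\to0 .$$
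For (iii), changing the data after period $N$ changes $v(\phi^{(2)})$ by at most $2\alpha^{N-1}\sup_{v\in V}\|v\|$. For large $N$ this preserves the finitely many strict inequalities that single out the optimal policy. $\square$

An *algorithm* reads $\phi_1,\phi_2,\dots$ in order and performs exact arithmetic and comparisons on real numbers. It may have finitely many real constants built in (Blum, Shub and Smale (1989)). The algorithm of CSSG is of this kind. An algorithm *solves the class* $F$ if, on every well-posed $\phi\in\Phi$, it stops and returns a member of $\Omega(\phi)$.

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A map is semialgebraic if its graph is. We use the following standard facts (Basu, Pollack and Roy (2006); van den Dries (1998)).

**(S1)** A first-order formula built from semialgebraic sets defines a semialgebraic set. The truth of such a sentence can be decided by finitely many arithmetic operations and comparisons on its coefficients.

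**(S2)** A semialgebraic set has finitely many connected components, and each is semialgebraic.

**(S3)** For a semialgebraic function $\mathbb R\to\mathbb R$, there is a finite set such that the function is monotone on each interval of its complement.

**Definition (scalar recursion).** A *scalar recursion* consists of the following.

(i) A finite non-empty set $J$ of modes, and numbers $0<\beta<1$ and $C>0$.

(ii) For $j,j'\in J$, a semialgebraic set $Z_{jj'}$ and a continuous semialgebraic map $\tau_{jj'}:Z_{jj'}\times\mathbb R\to\mathbb R$ with
$$|\tau_{jj'}(z,x)-\tau_{jj'}(z,x')|\le\beta|x-x'|,\qquad|\tau_{jj'}(z,0)|\le(1-\beta)C.$$
For each $j$, at least one $Z_{jj'}$ is non-empty.

(iii) For $j\in J$, a non-empty semialgebraic set $Z_j$ and a continuous semialgebraic map $g_j:Z_j\times\mathbb R\to\mathbb R^S$.

For a tuple $B=(B_j)_{j\in J}$ of non-empty compact subsets of $\mathbb R$, put
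$$(\mathcal HB)_j=\text{closure of }\bigcup_{j'\in J}\tau_{jj'}(Z_{jj'}\times B_{j'}).$$
The operator $\mathcal H$ preserves inclusion and maps tuples of subsets of $[-C,C]$ to such tuples. It is a $\beta$-contraction for the maximum of the Hausdorff distances. It therefore has a unique fixed point $X=(X_j)$, the *attractor*, and $X_j\subseteq[-C,C]$. The *test set* of the recursion is
$$W=\bigcup_{j\in J}g_j(Z_j\times X_j).$$
Every non-empty semialgebraic set $W\subseteq\mathbb R^S$ is a test set: use one mode, $\tau\equiv0$, $Z_1=W$ and $g_1(z,x)=z$.

Let $\preceq$ be a preorder on $\mathbb R^S$. We call a map *monotone* if it preserves order or reverses it.

**Assumption 1.** For each $f\in F$, the map $T_f$ is monotone, and so is the real function $v\mapsto Q_f(i,k;v)-Q_f(i,k';v)$ for all $i\in S$ and $k,k'\in D_i$.

By itself this is no restriction. Every class satisfies it for the *trivial preorder*, in which $v\preceq w$ means that $w-v$ is constant.

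**Assumption 2.** We are given a scalar recursion whose test set $W$ has two properties.

(i) $W$ lies in the closure of $V+\mathbb R\mathbf 1$.

(ii) For each $v\in V$ there are $w,w'\in W$ with $w\preceq v\preceq w'$.

The class $F$ itself need not be bounded or semialgebraic.

For comparison we list the assumptions of CSSG, keeping their numbering. Their states and actions are integers. Their fifth assumption is the summability built into $\Phi$. Write $v\preceq_0w$ if $w-v$ is non-decreasing on $S$.

**(M1)** $L$ is a lattice under componentwise maximum and minimum.

**(M2)** Each $\rho$ has increasing differences on $L$.

**(M3)** The row $p(i,k)=p_k$ depends only on $k$.

**(M4)** $p_k$ is stochastically increasing in $k$.

**(M6)** Two constant forecasts have values $\underline w,\overline w$ such that $\underline w\preceq_0T_f\underline w$ and $T_f\overline w\preceq_0\overline w$ for all $f\in F$.

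**(M7)** Certain finite horizon action values are concave in the action, at states with three or more actions.

**2.2 Lemma.** *Suppose (M1)–(M4) hold. Then Assumption 1 holds for $\preceq_0$. Suppose also that $W^-,W^+\subseteq V$ are non-empty compact semialgebraic sets such that, for every $f\in F$, each vector of $T_fW^+$ lies below a vector of $W^+$, and each vector of $T_fW^-$ lies above a vector of $W^-$. Then Assumption 2 holds with $W=W^-\cup W^+$. In particular, (M6) implies Assumption 2.*

**Proof.** The first claim is the usual supermodularity argument (Topkis (1998)). By (M3) and (M4), the difference of two action values is monotone. Let $v\preceq_0w$ and $i<i'$. Let $k$ attain $(T_fw)(i)$ and let $k'$ attain $(T_fv)(i')$. If $k\le k'$, then $(p_{k'}-p_k)\cdot(w-v)\ge0$, so
$$Q_f(i,k;w)+Q_f(i',k';v)\le Q_f(i,k;v)+Q_f(i',k';w).$$
If $k>k'$, then $(i,k'),(i',k)\in L$ by (M1), and (M2) and (M3) give
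$$Q_f(i,k;w)+Q_f(i',k';v)\le Q_f(i,k';v)+Q_f(i',k;w).$$
In both cases $(T_fw)(i)+(T_fv)(i')\le(T_fv)(i)+(T_fw)(i')$. Hence $T_fv\preceq_0T_fw$.

The set of vectors lying below some member of $W^+$ is closed and is mapped into itself by every $T_f$. It contains $V$ by Lemma 2.1(ii). The argument for $W^-$ is the same. Condition (M6) gives the hypothesis with $W^-=\{\underline w\}$ and $W^+=\{\overline w\}$. $\square$

## 3. Finite Enclosures for Scalar Recursions

In this section we show how to decide whether the attractor lies in a given closed semialgebraic set. Approximation cannot do this, since the attractor may touch the boundary of the set. We show that an inclusion always has a finite certificate. Inclusions between tuples are componentwise.

**3.1 Theorem.** *Let $X$ be the attractor of a scalar recursion, and let $U=(U_j)$ be a tuple of closed semialgebraic subsets of $\mathbb R$. Then $X\subseteq U$ if and only if there is a tuple $B$ of non-empty finite unions of compact intervals with $B\subseteq U$ and $\mathcal HB\subseteq B$.*

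Intervals here may be single points.

**Proof.** If $B$ exists, then $\mathcal H^nB\subseteq B$ for all $n$, and $\mathcal H^nB\to X$. Hence $X\subseteq B\subseteq U$. Suppose conversely that $X\subseteq U$.

*Step 1: envelopes.* By (S2), each $Z_{jj'}$ has finitely many connected components. For a component $Z$, define
$$\underline\tau_Z(x)=\inf_{z\in Z}\tau_{jj'}(z,x),\qquad\overline\tau_Z(x)=\sup_{z\in Z}\tau_{jj'}(z,x),\qquad I_Z(x)=[\underline\tau_Z(x),\overline\tau_Z(x)].$$
These functions are finite and $\beta$-Lipschitz, and they are semialgebraic by (S1). By (S3), there is one finite set $E\subseteq\mathbb R$ such that all of them are monotone on each interval of $\mathbb R\setminus E$. Since $Z$ is connected, $I_Z(x)$ is the closure of $\tau_{jj'}(Z\times\{x\})$. As $\mathcal HX=X$, it follows that
$$I_Z(x)\subseteq X_j\quad\text{for all }x\in X_{j'}.\tag{1}$$

*Step 2: construction of $B$.* A *gap* of $X_j$ is a connected component of $\mathbb R\setminus X_j$. Call a gap of $X_j$ *special* if it is unbounded, or meets $E$, or meets $\mathbb R\setminus U_j$. The set $\mathbb R\setminus U_j$ is a finite union of intervals, each contained in a single gap. So there are finitely many special gaps in all. Choose $\delta>0$ not exceeding the length of any of them.

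Let $B_j$ be obtained from $\mathbb R$ by removing all gaps of $X_j$ of length at least $\delta$. Finitely many gaps are removed, including all the special ones. Thus $B_j$ is a finite union of compact intervals, and $X_j\subseteq B_j\subseteq U_j$.

*Step 3: invariance.* Let $x\in B_{j'}$, let $z$ belong to a component $Z$ of $Z_{jj'}$, and put $y=\tau_{jj'}(z,x)$. Suppose that $y\notin B_j$. Then $y$ lies in a gap $(y_1,y_2)$ of $X_j$, possibly unbounded, of length at least $\delta$.

By (1), $x\notin X_{j'}$. Therefore $x$ lies in a gap $(x_1,x_2)$ of $X_{j'}$ with $x_2-x_1<\delta$. This gap is not special, so $\underline\tau_Z$ and $\overline\tau_Z$ are monotone on $[x_1,x_2]$. Its endpoints belong to $X_{j'}$. By (1), each of the intervals $I_Z(x_1)$ and $I_Z(x_2)$ lies entirely on one side of $(y_1,y_2)$.

If both lie to the left, then
$$y\le\overline\tau_Z(x)\le\max\{\overline\tau_Z(x_1),\overline\tau_Z(x_2)\}\le y_1,$$
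a contradiction. If both lie to the right, the same argument with $\underline\tau_Z$ gives $y\ge y_2$. If they lie on opposite sides, then
$$\delta\le y_2-y_1\le|\overline\tau_Z(x_2)-\overline\tau_Z(x_1)|\le\beta(x_2-x_1)<\delta,$$
which is again impossible. Thus $y\in B_j$. Since $B_j$ is closed, $\mathcal HB\subseteq B$. $\square$

**3.2 Corollary.** *Given a scalar recursion and closed semialgebraic sets $U_j\subseteq\mathbb R$, one can decide in finitely many steps whether $X\subseteq U$.*

**Proof.** Let $X^0_j=\{0\}$ and $X^n=\mathcal H^nX^0$. The sets $X^n_j$ are semialgebraic, and $X^n_j$ is within Hausdorff distance $\beta^nC$ of $X_j$. For $n=1,2,\dots$, consider two statements.

$(\mathrm A_n)$ There is a tuple $B\subseteq U$ with $\mathcal HB\subseteq B$, in which each $B_j$ is a union of $n$ non-empty compact intervals.

$(\mathrm B_n)$ For some $j$ and some $y\in X^n_j$, the interval $[y-\beta^nC,\,y+\beta^nC]$ is disjoint from $U_j$.

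Both are first-order sentences; in $(\mathrm A_n)$ one quantifies over the endpoints of the intervals. Both can therefore be decided by (S1). By Theorem 3.1, some $(\mathrm A_n)$ holds if and only if $X\subseteq U$.

If $(\mathrm B_n)$ holds, the interval contains a point of $X_j$, so $X\not\subseteq U$. Conversely, let $x\in X_j\setminus U_j$. When $2\beta^nC$ is less than the distance from $x$ to $U_j$, a point $y\in X^n_j$ nearest to $x$ establishes $(\mathrm B_n)$.

Testing the two statements for $n=1,2,\dots$ therefore ends, and gives the correct answer. $\square$

## 4. Conditions for Optimal Policies

Fix $\phi\in\Phi$ and $N\ge1$. Let $G_N=T_{\phi_2}\cdots T_{\phi_N}$, with $G_1$ the identity. For $d\in D$ and $(i,k)\in L$, put
$$h^d_{ik}(w)=Q_{\phi_1}(i,d_i;G_Nw)-Q_{\phi_1}(i,k;G_Nw),$$
$$H_N(d)=\{w\in\mathbb R^S:\ h^d_{ik}(w)\ge0\ \text{ for all }(i,k)\in L\}.$$
Thus $H_N(d)$ is the set of terminal rewards for which $d$ is an optimal first policy of the $N$-period problem. It is closed, semialgebraic, and invariant under the addition of constants. It depends only on $\phi_1,\dots,\phi_N$.

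**4.1 Lemma.** *$d\in\Omega^N(\phi)$ if and only if $V\subseteq H_N(d)$.*

**Proof.** If $\theta$ agrees with $\phi$ through period $N$, then $v(\theta^{(2)})=G_Nv(\theta^{(N+1)})$. So $d\in\Omega(\theta)$ exactly when $v(\theta^{(N+1)})\in H_N(d)$. The tail $\theta^{(N+1)}$ ranges over all of $\Phi$. $\square$

For the recursion of Assumption 2, define
$$U_j(N,d)=\{x\in\mathbb R:\ g_j(z,x)\in H_N(d)\ \text{ for all }z\in Z_j\}.$$
This set is closed by the continuity of $g_j$, and semialgebraic by (S1).

**4.2 Theorem.** *Suppose Assumptions 1 and 2 hold. Then $d\in\Omega^N(\phi)$ if and only if $X_j\subseteq U_j(N,d)$ for every $j\in J$.*

**Proof.** The second condition says that $W\subseteq H_N(d)$. By Lemma 4.1, we must show that this is equivalent to $V\subseteq H_N(d)$.

If $V\subseteq H_N(d)$, then $H_N(d)$ contains the closure of $V+\mathbb R\mathbf 1$, and hence $W$.

Conversely, suppose $W\subseteq H_N(d)$, and let $v\in V$. Choose $w,w'\in W$ with $w\preceq v\preceq w'$. Each $h^d_{ik}$ is a composition of monotone maps and so is monotone. Therefore $h^d_{ik}(v)\ge\min\{h^d_{ik}(w),h^d_{ik}(w')\}\ge0$. $\square$

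## 5. Forecast Horizons

### LEAST FORECAST HORIZON ALGORITHM

**INITIALIZE:** Store the scalar recursion. Set $N=1$.

**ITERATE:** Read $\phi_N$. For each $d\in D$, use Corollary 3.2 to decide whether $X_j\subseteq U_j(N,d)$ for all $j$. Let $D^N$ be the set of policies that pass.

**TERMINATE:** If $D^N\neq\emptyset$, return $N$ and $D^N$. Otherwise increase $N$ by one and iterate.

The following is our main result.

**5.1 Theorem.** *Suppose Assumptions 1 and 2 hold, and let $\phi\in\Phi$. Every iteration of the algorithm takes finitely many steps, and the algorithm stops if and only if $\phi$ is well-posed. In that case it returns the least forecast horizon $N$ and the whole set $\Omega^N(\phi)$, having read only $\phi_1,\dots,\phi_N$.*

**Proof.** Each iteration is finite by Corollary 3.2, since $D$ is finite. By Theorem 4.2, $D^N=\Omega^N(\phi)$ for every $N$. So the algorithm stops at the first $N$ for which this set is non-empty. $\square$

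If $\alpha$, the data read and the coefficients describing the recursion are rational, the algorithm runs on a Turing machine.

**5.2 Corollary.** *Suppose (M1)–(M4) and (M6) hold. Then the conclusions of Theorem 5.1 hold, without (M7). Moreover, $\Omega^N(\phi)$ is the set of first period policies optimal in both $N$-period problems with terminal rewards $\underline w$ and $\overline w$.*

**Proof.** Apply Lemma 2.2 and Theorems 4.2 and 5.1 with $W=\{\underline w,\overline w\}$. $\square$

Before turning to the limits of Theorem 5.1, we note that they concern data on the boundary of the class. Say that $(p,\rho)\in F$ has *slack* if there is $\varepsilon>0$ such that $(p,\rho+\xi)\in F$ for all $\xi\in\mathbb R^S$ with $\|\xi\|\le\varepsilon$. Here $(\rho+\xi)(i,k)=\rho(i,k)+\xi(i)$. The test in the next result is essentially that of Hopp (1989) and Bean, Hopp and Duenyas (1992). What we add is termination in the presence of ties.

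**5.3 Theorem.** *Let $F$ be any class with $\|\rho\|\le(1-\alpha)C$ for all its data, and run the algorithm with the test set $W=[-C,C]^S$. Every policy it returns at horizon $N$ belongs to $\Omega^N(\phi)$. It stops, though possibly after the least forecast horizon, on every well-posed $\phi$ for which infinitely many $\phi_n$ have slack.*

**Proof.** The first claim follows from $V\subseteq W$ and Lemma 4.1. For the second, choose a forecast horizon $n$ such that $\phi_{n+1}$ has slack $\varepsilon$, and take $d\in\Omega^n(\phi)$. Adding $\xi$ to $\rho_{n+1}$ adds $\xi$ to $v(\phi^{(n+1)})$. So the closed $\varepsilon$-ball about this vector lies in $V\subseteq H_n(d)$. When $N>n$ and $2C\alpha^{N-n}\le\varepsilon$, the map $T_{\phi_{n+1}}\cdots T_{\phi_N}$ sends $W$ into that ball. Hence $W\subseteq H_N(d)$. $\square$

## 6. Well-Posed Problems which No Algorithm Solves

Both constructions in this section have $\alpha=1/2$, $S=\{0,\dots,q\}$, $D_0=\{0,1\}$, and $D_i=\{i\}$ for $i\ge1$. Then $L$ is a chain, so (M1) holds. Conditions (M2) and (M7) are vacuous. A policy is simply an action in state 0.

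Transitions will satisfy (M3). Rewards have the form
$$\rho(0,0)=0,\qquad\rho(0,1)=-c,\qquad\rho(i,i)=r_1+\dots+r_i\quad(i\ge1).$$
The *difference vector* $x\in\mathbb R^q$ of $v$ is given by $x_i=v(i)-v(i-1)$. Define the $q\times q$ matrix $A$ by $(Ax)_k=\alpha(p_k-p_{k-1})\cdot v$. Then the difference vector $\tilde x$ of $T_fv$ is
$$\tilde x_1=r_1+\min\{(Ax)_1,c\},\qquad\tilde x_k=r_k+(Ax)_k\quad(k\ge2),\tag2$$
and
$$Q_f(0,1;v)-Q_f(0,0;v)=(Ax)_1-c.\tag3$$

**6.1 Theorem.** *There is a compact semialgebraic class with three states and three actions, in which transitions and rewards vary independently and (M1)–(M4) and (M7) hold, that no algorithm solves. Indeed, every algorithm that is correct whenever it stops on a well-posed forecast, and that solves all forecasts with a unique optimal first policy, fails to stop on some forecast with forecast horizon $1$.*

**Proof.** Let $q=2$. For $a\in[0,\frac12]$ and $b,c\in[0,1]$, let $f(a,b,c)$ have
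$$p_0=(1,0,0),\quad p_1=(0,1-a,a),\quad p_2=(0,\tfrac12,\tfrac12),\quad r=(2b-b^2,\,-b^2).$$
Let $F$ consist of these data. Condition (M4) holds, and (2) becomes
$$\tilde x_1=2b-b^2+\min\{\tfrac12(x_1+ax_2),\,c\},\qquad\tilde x_2=-b^2+\tfrac12(\tfrac12-a)x_2 .$$
Define
$$\eta(m)=\sum_{n=0}^\infty\frac1{2^n+m},\qquad\text{so that}\qquad\eta(m)=\frac1{1+m}+\frac12\,\eta\Big(\frac m2\Big),\quad\eta(0)=2 .$$

*Step 1: every attainable $x$ satisfies $x_2\le0$ and $x_1+mx_2\le\eta(m)$ for all $m\in[0,1]$.* These conditions define a closed set containing $0$. If $x$ satisfies them, then $\tilde x_2\le0$ and
$$\tilde x_1+m\tilde x_2\le\big[2b-(1+m)b^2\big]+\tfrac12\big[x_1+\tfrac m2x_2\big]+\tfrac12a(1-m)x_2\le\frac1{1+m}+\frac12\,\eta\Big(\frac m2\Big)=\eta(m).$$
The claim follows from Lemma 2.1(ii).

*Step 2: the bound is attained.* Let $\psi^m$ be the forecast whose $n$th datum is $f(0,b_n,1)$, where $b_n=1/(1+2^{1-n}m)$. By Step 1, $x_1\le2$ for every attainable $x$, so the minimum in (2) is always its first argument along $\psi^m$. Hence the difference vector of $v(\psi^m)$ satisfies
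$$x_1+mx_2=\sum_{n\ge1}2^{1-n}\big[2b_n-(1+2^{1-n}m)b_n^2\big]=\sum_{n\ge1}2^{1-n}b_n=\eta(m).$$

*Step 3: a family of well-posed forecasts.* For $0<a<\frac12$ and $0<c<1$, let $\phi^{a,c}$ consist of $f(a,0,c)$ followed by $\psi^a$. By (3), action 1 exceeds action 0 in value by $\eta(a)/2-c$ in the first period.

If $c\ne\eta(a)/2$, the optimal first policy is unique, and it differs on the two sides of $c=\eta(a)/2$. These forecasts are well-posed by Lemma 2.1(iii). If $c=\eta(a)/2$, which lies in $(0,1)$, then Step 1 shows that action 0 is optimal whatever follows period 1. In this case $1$ is a forecast horizon.

*Step 4: counting.* Take an algorithm as in the statement. It has countably many terminating computation paths, each determined by the outcomes of finitely many comparisons. Along one path the output is fixed, and each number computed is a rational function of the data read. The data of $\phi^{a,c}$ are rational functions of $(a,c)$. Therefore the pairs $(a,c)$ for which $\phi^{a,c}$ follows a given path form a semialgebraic set $E$.

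No point $(a,\eta(a)/2)$ is interior to $E$. Otherwise forecasts on both sides of it would receive the same output, which would be wrong on one side. Off the zeros of the non-zero polynomials that define $E$, membership in $E$ is locally constant. So there is a non-zero polynomial $P$ such that $P(a,\eta(a)/2)=0$ whenever $(a,\eta(a)/2)\in E$.

Now $\eta$ is meromorphic on $\mathbb C$, with a pole at each point $-2^n$. It follows that the meromorphic function $a\mapsto P(a,\eta(a)/2)$ is not identically zero. This is clear if $P$ does not involve $c$. Otherwise the function has a pole at each $-2^n$ at which the leading coefficient of $P$ in $c$ does not vanish. So it has only countably many zeros.

Taking the union over all paths, we see that the algorithm stops on $\phi^{a,\eta(a)/2}$ for only countably many $a\in(0,\frac12)$. An algorithm that solved $F$ would be of the kind considered and would stop for every $a$. So there is none. $\square$

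**Remark.** For this class, (2) is a semialgebraic recursion in two variables. Its maps are $\frac12$-Lipschitz for the norm that assigns to $x$ the largest minus the smallest entry of $(0,x_1,x_1+x_2)$. With that vector as output and the trivial preorder, it satisfies the analogues of Assumptions 1 and 2. So Theorem 5.1 becomes false if $\mathbb R$ is replaced by $\mathbb R^2$ in the definition of a scalar recursion.

Theorem 6.1 uses real data. With more states, the obstruction persists for rational data. We use the following form of the undecidability of emptiness for probabilistic automata, which goes back to Nasu and Honda (1969).

**Fact** (Rote (2024), Theorem 2(b)). *There is a fixed finite set $\mathcal M$ of rational stochastic $11\times11$ matrices for which the following question is undecidable. Given a rational probability row vector $\mu$, is there a finite product $\Pi$ of matrices from $\mathcal M$ with $\mu\Pi e_1>\frac14$?*

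Here $e_1$ is the first unit vector. We allow the empty product. This does not affect undecidability, since the question for non-empty products reduces to the questions for the vectors $\mu M$, $M\in\mathcal M$.

**6.2 Theorem.** *There is a compact semialgebraic class with twelve states, defined over $\mathbb Q$ and satisfying (M1)–(M4) and (M7), with the following property. No Turing machine that reads the forecast period by period stops with an optimal first policy on every well-posed forecast with rational data.*

**Proof.** Let $q=11$ and $\gamma=1/(2q^2)$. For a $q\times q$ matrix $M$ with entries in $[0,1]$, define distributions $p_0,\dots,p_q$ on $S$ by
$$\sum_{i\ge j}p_k(i)=\frac1{q^2}\Big[q(q-j)+\sum_{l=1}^kM_{lj}\Big],\qquad j=1,\dots,q .$$
The right side lies in $[0,1]$, is non-increasing in $j$, and is non-decreasing in $k$. So the $p_k$ are well defined and satisfy (M4). Summation by parts gives $A=\gamma M$. Let $f(M,r,c)$ denote the resulting datum.

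Put $u=e_1-\frac14\mathbf 1$, so that $\mu\Pi e_1>\frac14$ is equivalent to $\mu\Pi u>0$. Let $M^\mu$ have first row $\mu$ and all other rows zero. The class $F$ consists of the following data, whose action on the cube $[-1,1]^q$ is read off from (2).

- $f(M,0,1)$ for $M\in\mathcal M\cup\{I\}$. It maps $x$ to $\gamma Mx$.
- $f(0,u,1)$ and $f(0,-\mathbf 1,1)$. They map every $x$ to $u$ and to $-\mathbf 1$, respectively.
- $f(M^\mu,0,0)$ for every probability vector $\mu$. It maps $x$ to $\min\{\gamma\mu x,0\}\,e_1$.

All of these preserve the cube, so it contains every attainable difference vector.

Suppose a machine of the stated kind exists. For rational $\mu$, let $\phi^\mu$ consist of $f(M^\mu,0,0)$ followed by $f(I,0,1)$ forever. By (3), the first period comparison is decided by the sign of $\mu x$, where $x$ is the difference vector in period 2. We claim that the machine stops on $\phi^\mu$ if and only if $\mu\Pi u\le0$ for all products $\Pi$.

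Suppose these inequalities hold. Let $\Gamma$ be the set of $x$ in the cube with $\mu\Pi x\le0$ for all $\Pi$. It is closed, it contains $u$ and all non-positive vectors of the cube, and it is invariant under $x\mapsto\gamma Mx$ for $M\in\mathcal M\cup\{I\}$. By Lemma 2.1(ii), it contains every attainable difference vector. So action 0 is optimal whatever follows period 1. Thus $\phi^\mu$ is well-posed, and the machine stops.

Conversely, suppose the machine stops having read at most $N\ge1$ periods. Replace the data after period $N$ by $f(0,-\mathbf 1,1)$. Then $x=-\gamma^{N-1}\mathbf 1$, and action 0 is uniquely optimal. This forecast is well-posed by Lemma 2.1(iii), so the output is action 0. Now suppose that $\mu M_1\cdots M_nu>0$ for some $M_1,\dots,M_n\in\mathcal M$. Continue instead with $f(M_1,0,1),\dots,f(M_n,0,1)$ and then $f(0,u,1)$ forever. Then $x=\gamma^{N-1+n}M_1\cdots M_nu$, and action 1 is uniquely optimal. The machine gives the same output as before, a contradiction. This proves the claim.

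Running the machine on $\phi^\mu$ in parallel with a search through all products would therefore decide the question in the Fact. $\square$

## 7. Application to Problems without Monotonicity

We now give classes that satisfy Assumption 2 for the trivial preorder.

Let $r=(\rho,t)$, where $\rho\in\mathbb R^L$ and $t\in[0,1]^L$. Let $m=(\mu_0,\mu_1)$ be a pair of distributions on $S$. Denote by $f(r,m)$ the datum with reward $\rho$ and transition rows
$$p(i,k)=(1-t(i,k))\,\mu_0+t(i,k)\,\mu_1 .$$
Thus the state and action set the odds between two regimes, and the regime determines the law of the next state.

**Definition (two-regime class).** A *two-regime class* is a set of the form
$$F_0=\bigcup_{j\in J}\{f(r,m):\ r\in\mathcal R_j,\ m\in\mathcal M_j\},$$
where $J$ is finite and non-empty, and the sets $\mathcal R_j$ and $\mathcal M_j$ are non-empty, bounded and semialgebraic.

**7.1 Theorem.** *Let $F$ be a bounded class that contains a two-regime class $F_0$. Suppose that for each $f\in F$ and $v\in\mathbb R^S$ there is $f'\in F_0$ with $T_{f'}v=T_fv$. Then Assumptions 1 and 2 hold.*

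**Proof.** Use the trivial preorder, so that Assumption 1 holds. Define
$$g(r,x)(i)=\max_{k\in D_i}\{\rho(i,k)+t(i,k)\,x\},\qquad\ell_m(v)=\alpha(\mu_1-\mu_0)\cdot v .$$
The functional $\ell_m$ vanishes on constants, and
$$T_{f(r,m)}v=g(r,\ell_m(v))+\alpha(\mu_0\cdot v)\mathbf 1.\tag4$$
Consider the recursion with modes $J$ given by
$$Z_{jj'}=\mathcal M_j\times\mathcal R_{j'},\qquad\tau_{jj'}((m,r),x)=\ell_m(g(r,x)),\qquad Z_j=\mathcal R_j,\qquad g_j=g .$$
These maps are continuous and semialgebraic. For $x\ge x'$, all entries of $g(r,x)-g(r,x')$ lie in $[0,x-x']$. Hence $\tau_{jj'}$ is $\alpha$-Lipschitz in $x$. It is bounded at $x=0$ because the rewards are bounded. So this is a scalar recursion with $\beta=\alpha$.

Let $Y_j=\{\ell_m(v):m\in\mathcal M_j,\ v\in V\}$, a non-empty bounded set, and let $W_0=\bigcup_jg(\mathcal R_j\times Y_j)$. By Lemma 2.1(i) and the hypothesis, $V=\bigcup_{f\in F_0}T_fV$. By (4), it follows that
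$$V+\mathbb R\mathbf 1=W_0+\mathbb R\mathbf 1.\tag5$$
Applying the functionals $\ell_m$, $m\in\mathcal M_j$, to (5) gives $Y_j=\bigcup_{j'}\tau_{jj'}(Z_{jj'}\times Y_{j'})$. By continuity, the closures of the $Y_j$ form a fixed point of $\mathcal H$, and so they are the sets $X_j$. Therefore the test set $W$ contains $W_0$ and lies in its closure. Both parts of Assumption 2 now follow from (5). $\square$

Say that a set $\mathcal P$ of transition matrices is *closed under mixing of rows* if $\Lambda p\in\mathcal P$ whenever $p\in\mathcal P$ and $\Lambda$ is an $L\times L$ stochastic matrix. Examples are the set of all transition matrices, the set of those whose rows lie in a given convex set, and the set of those whose rows are pairwise within a given total variation distance.

**7.2 Corollary.** *In each of the following cases, the algorithm solves every well-posed problem at its least forecast horizon.*

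*(a) There are two states, and $F$ is any bounded semialgebraic class.*

*(b) Each $D_i\subseteq\{0,1\}$, (M3) holds, and $F=\mathcal P\times\mathcal R$, where $\mathcal P$ and $\mathcal R$ are semialgebraic and $\mathcal R$ is bounded.*

*(c) $F$ is finite, and each of its transition matrices has rank at most two.*

*(d) $F=\mathcal P\times\mathcal R$, where $\mathcal P$ and $\mathcal R$ are semialgebraic, $\mathcal R$ is bounded, and $\mathcal P$ is closed under mixing of rows.*

**Proof.** By Theorem 5.1, it is enough to verify the hypothesis of Theorem 7.1. In the first three cases $F$ is itself a two-regime class.

In (a), let $\mu_0$ and $\mu_1$ be the two point masses, and let $t(i,k)$ be the probability of moving to the second state.

In (b), take $t(i,k)=k$ and $\mu_k=p_k$. (If only one action occurs, use its row for both regimes.)

In (c), use one mode for each datum. The rows of a stochastic matrix of rank at most two lie on a line, and hence on the segment joining two of them. Take those two rows as $\mu_0$ and $\mu_1$.

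In (d), use one mode, with $\mathcal R_1=\mathcal R\times[0,1]^L$. Let $\mathcal M_1$ be the set of pairs of rows, not necessarily distinct, of a common matrix in $\mathcal P$. This set is semialgebraic by (S1), and $F_0\subseteq F$ by closure under mixing. Given $f=(p,\rho)\in F$ and $v$, let $\mu_0$ and $\mu_1$ be rows of $p$ that minimize and maximize the inner product with $v$. Choose $t(i,k)\in[0,1]$ so that
$$p(i,k)\cdot v=(1-t(i,k))\,\mu_0\cdot v+t(i,k)\,\mu_1\cdot v .$$
Then $f'=f((\rho,t),(\mu_0,\mu_1))$ belongs to $F_0$, and $T_{f'}v=T_fv$. $\square$

Thus, for bounded semialgebraic classes with two states, the lattice, monotonicity, concavity and extremal forecast assumptions of CSSG can all be dropped. For two-action classes of product form, only (M3) need be kept. The class of Theorem 6.1 has product form and satisfies (M3), with three states and three actions. So the number two cannot be increased in either (a) or (b).

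## REFERENCES

1. Basu, S., Pollack, R. and Roy, M.-F., *Algorithms in Real Algebraic Geometry*, 2nd edition, Springer, Berlin, 2006.
2. Bean, J. C., Hopp, W. J. and Duenyas, I., *A stopping rule for forecast horizons in nonhomogeneous Markov decision processes*, Operations Research **40** (1992), 1188–1199.
3. Bes, C. and Lasserre, J. B., *An on-line procedure in discounted infinite-horizon stochastic optimal control*, Journal of Optimization Theory and Applications **50** (1986), 61–67.
4. Blum, L., Shub, M. and Smale, S., *On a theory of computation and complexity over the real numbers*, Bulletin of the American Mathematical Society **21** (1989), 1–46.
5. Cheevaprawatdomrong, T., Schochetman, I. E., Smith, R. L. and Garcia, A., *Solution and forecast horizons for infinite-horizon nonhomogeneous Markov decision processes*, Mathematics of Operations Research **32** (2007), 51–72. Numbering follows the manuscript of November 19, 2005.
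6. van den Dries, L., *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.
7. Federgruen, A. and Tzur, M., *Fast solution and detection of minimal forecast horizons in dynamic programs with a single indicator of the future: applications to dynamic lot-sizing models*, Management Science **41** (1995), 874–893.
8. Garcia, A. and Smith, R. L., *Solving nonstationary infinite horizon dynamic optimization problems*, Journal of Mathematical Analysis and Applications **244** (2000), 304–317.
9. Hopp, W. J., *Identifying forecast horizons in nonhomogeneous Markov decision processes*, Operations Research **37** (1989), 339–343.
10. Hunter, P. and Raskin, J.-F., *Quantitative games with interval objectives*, arXiv:1404.4856 (2014).
11. Hutchinson, J. E., *Fractals and self similarity*, Indiana University Mathematics Journal **30** (1981), 713–747.
12. Li, S. H. Q., Adjé, A., Garoche, P.-L. and Açıkmeşe, B., *Set-based value operators for non-stationary Markovian environments*, arXiv:2207.07271 (2022).
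13. Lortz, T. D., Dolinskaya, I. S., Ghate, A. and Smith, R. L., *Solvability in infinite horizon optimization*, Operations Research Letters **43** (2015), 498–503.
14. Madani, O., Hanks, S. and Condon, A., *On the undecidability of probabilistic planning and related stochastic optimization problems*, Artificial Intelligence **147** (2003), 5–34.
15. Mauldin, R. D. and Williams, S. C., *Hausdorff dimension in graph directed constructions*, Transactions of the American Mathematical Society **309** (1988), 811–829.
16. Nasu, M. and Honda, N., *Mappings induced by PGSM-mappings and some recursively unsolvable problems of finite probabilistic automata*, Information and Control **15** (1969), 250–273.
17. Neustroev, G., de Weerdt, M. and Verzijlbergh, R., *Discovery of optimal solution horizons in non-stationary Markov decision processes with unbounded rewards*, Proceedings of the International Conference on Automated Planning and Scheduling **29** (2019).
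18. Rote, G., *Probabilistic finite automaton emptiness is undecidable*, arXiv:2405.03035 (2024).
19. Smith, R. L. and Zhang, R. Q., *Infinite horizon production planning in time varying systems with convex production and inventory costs*, Management Science **44** (1998), 1313–1320.
20. Topkis, D. M., *Supermodularity and Complementarity*, Princeton University Press, Princeton, 1998.
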